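# Image elimination for overlap based support measures: counting necessary images

Claude

*Autonomous unpublished manuscript*

**Abstract** Overlap based support measures derive the frequency of a subgraph pattern from the way its images overlap in a database graph. Wang, Ramon and Fannes observed that some images can be discarded without changing any anti-monotonic measure of this kind. We ask how many images must be kept. For patterns with at most $k$ vertices whose linear programming support $\mathbf{s}$ is at most $t$, we show that a number depending only on $k$ and $t$ suffices, however large the database graph is. For $k=2$ the worst case is exactly $t(2t-1)$. For every fixed $k\ge 3$ it is $A_{k-1}(\Theta(t))$, where $A_j$ is level $j$ of the Ackermann hierarchy. It is thus exponential in $t$ for three vertices, and a tower of height linear in $t$ for four. The lower bound is attained by unlabeled clique patterns and one specially constructed normalized measure. For fixed $k\ge3$, the same growth governs the number of bits needed by any summary which determines all these measures exactly.

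**Keywords** Graph mining · Support measure · Overlap hypergraph · Image elimination · Graph core · Ackermann function

## 1 Introduction

Mining frequent subgraphs in a single network requires a *support measure*, which says how often a pattern occurs. To allow pruning, the measure should be *anti-monotonic*: extending a pattern should never raise its support. It is *normalized* if it returns the number of images (occurrences) of the pattern whenever these are pairwise disjoint.

Many such measures depend only on how the images overlap. The maximum independent set measure MIS (Vanetik et al. 2006), the minimum clique partition measure MCP and the Lovász $\vartheta$ measure (Calders et al. 2011) are functions of the *overlap graph*. Wang et al. (2013) introduced the more informative *overlap hypergraph*, and used it to define the measure $\mathbf{s}$ by a linear program.

All these measures take the list of images as input, and this list can be very long even when the support is small. Wang et al. (2013, Sect. 7.4) therefore proposed to eliminate *unnecessary images*. If every hyperedge containing one image also contains a second image, then the second can be dropped. Their rule has a notable feature: it preserves every anti-monotonic overlap based measure at once.

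This raises the question of how far measure-independent elimination can go. If all valid rules are allowed, how many images can remain? Is their number even bounded in terms of the pattern size and the support?

In this paper, we answer both questions. Let $N(k,t)$ be the worst-case number of images that must be kept for patterns with at most $k$ vertices and $\mathbf{s}\le t$. Our contributions are the following.

- We give a new elimination rule and use it to prove that $N(k,t)$ is finite. We also show that $N(2,t)=t(2t-1)$.
- For $k\ge3$ and $t\ge 100k^5$, we prove that
$$A_{k-1}\big(\lfloor t/(100k^5)\rfloor\big)\le N(k,t)\le A_{k-1}(9k^4t),$$
where $A_2$ is the exponential function, $A_3$ is the tower function, and so on. Each additional pattern vertex costs exactly one level of the Ackermann hierarchy.
- For fixed $k\ge 3$, we show that other exact summaries do no better. Recording the values of all anti-monotonic overlap based measures takes $A_{k-1}(\Theta(t))$ bits in the worst case.

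The lower bounds concern exact preservation, and they use measures constructed for the purpose. They contrast with the situation for $\mathbf{s}$ alone, for which $kt$ images always suffice.

Section 2 fixes notation and recalls a theorem of Haxell. Section 3 discusses support measures and formalizes the question. Section 4 covers related work. Section 5 contains the elimination rule and the bounds on $N(k,t)$. Section 6 treats other summaries and further consequences, and Sect. 7 concludes.

## 2 Preliminaries

Graphs are finite, undirected and vertex-labeled. An unlabeled graph is one with a single label. Patterns are nonempty, $t$ is always a positive integer, and $[n]=\{1,\dots,n\}$.

### 2.1 Images and overlap

**Definition 1** (*Image*) An *image* of a pattern $P$ in a database graph $D$ is a subgraph of $D$ isomorphic to $P$. The set of images is $\mathrm{Img}(D,P)$.

We use vertex-overlap, so only the vertex sets of the images matter.

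**Definition 2** (*Family*) A *$k$-family* is a finite collection $\mathcal F$ of nonempty sets of at most $k$ vertices, with repetitions allowed. A subfamily is *independent* if its members are pairwise disjoint, and *concurrent* if they all contain a common vertex.

If $P$ has at most $k$ vertices, we regard $\mathrm{Img}(D,P)$ as a $k$-family. We also call the members of any family images.

**Definition 3** (*Overlap graph and hypergraph*) The *overlap graph* of $\mathcal F$ has the images as vertices, two of them being adjacent if they intersect. The (reduced) *overlap hypergraph* has the same vertices, and its hyperedges are the maximal concurrent subfamilies.

### 2.2 The Ackermann hierarchy

We write $F^{(n)}$ for the $n$-fold iterate of a function $F$.

**Definition 4** (*Ackermann hierarchy*) For positive integers $j$ and $n$, let $A_1(n)=2n$ and $A_{j+1}(n)=A_j^{(n)}(1)$.

So $A_2(n)=2^n$, and $A_3(n)$ is a tower of $n$ twos. The value $A_j(n)$ is non-decreasing in both arguments and is at least $2n$. We will use
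$$A_j(n)^q\le A_j(qn)\qquad (j,n,q\ge2). \tag{1}$$
For $j=2$ this is an equality. For $j\ge3$ it follows from $A_j(n+1)\ge 2^{A_j(n)}\ge A_j(n)^2$ and $qn\ge n+q$.

### 2.3 Disjoint representatives

**Theorem 1** (Haxell 1995) *Let $k\ge2$. For each $i$ in a finite set $I$, let $L_i$ be a finite, possibly empty, collection of nonempty sets of size at most $k-1$. At least one of the following holds.*

1. *One can choose a member of each $L_i$ so that the chosen sets are pairwise disjoint.*
2. *There are a nonempty $J\subseteq I$ and a set $W$ with $|W|\le(2k-3)(|J|-1)$ which meets every member of $\bigcup_{i\in J}L_i$.*

The theorem is often stated for sets of size exactly $k-1$ (e.g., Annamalai 2016, Theorem 1.1). To obtain the form above, pad each set with elements of its own. A padding element in $W$ can be replaced by an original element of the same set.

## 3 Support measures

In this section, we recall overlap based measures, give two ways to compare families, and state our question.

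### 3.1 Overlap based measures

**Definition 5** (*OHSM and OGSM*) An *overlap-hypergraph based support measure* (OHSM) assigns to each family $\mathcal F$ a number $f(\mathcal F)\ge 0$ which depends only on the isomorphism type of its overlap hypergraph. It is an *overlap-graph based support measure* (OGSM) if it depends only on that of the overlap graph. We put $f(D,P)=f(\mathrm{Img}(D,P))$.

**Definition 6** (*Anti-monotonic, normalized*) The measure $f$ is *anti-monotonic* if $f(D,P)\le f(D,p)$ whenever $p$ is a subgraph of $P$. It is *normalized* if $f(\mathcal F)=|\mathcal F|$ for every independent family $\mathcal F$.

The following measures have both properties.

- $MIS(\mathcal F)$ is the largest size of an independent subfamily.
- $MCP(\mathcal F)$ is the least number of parts in a partition of $\mathcal F$ into pairwise intersecting subfamilies.
- $MSC(\mathcal F)$ is the least number of vertices which together meet all images.
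- $\mathbf{s}(\mathcal F)$ is the maximum of $\sum_g x_g$ over $x\ge0$ such that $\sum_{g\ni v}x_g\le1$ for every vertex $v$.

Every normalized anti-monotonic OHSM $f$ satisfies
$$MIS\le f\le MSC \tag{2}$$
(Wang et al. 2013, Theorem 6). On $k$-families $MSC\le k\cdot MIS$, so all these measures agree up to a factor $k$.

### 3.2 Maps between families

**Definition 7** (*Faithful and separating maps*) A map $\varphi:\mathcal F\to\mathcal G$ is *faithful* if a nonempty $S\subseteq\mathcal F$ is concurrent whenever $\varphi(S)$ is. It is *separating* if it sends disjoint images to disjoint images. We write $\mathcal F\preceq\mathcal G$ if a separating map exists.

Faithful maps are separating, and compositions of separating maps are separating. The next lemma expresses the necessary condition for anti-monotonicity of Wang et al. (2013, Theorem 5) in terms of maps. We include a direct proof.

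**Lemma 1** *If there is a faithful map $\varphi:\mathcal F\to\mathcal G$, then $f(\mathcal F)\le f(\mathcal G)$ for every anti-monotonic OHSM $f$.*

*Proof* Place the two families on disjoint vertex sets, and pad every image with vertices of its own to a common size $k$. This does not change the overlap hypergraphs. Label the vertices of $\mathcal G$ by 1 and those of $\mathcal F$ by 2.

For each $g'\in\mathcal G$, add a vertex $y_{g'}$ with label 3, adjacent to the vertices of $g'$. For each $g\in\mathcal F$, add a vertex $z_g$ with label 4, adjacent to the vertices of $g$ and to $y_{\varphi(g)}$. Call the resulting graph $D$.

Let $p$ be the star with center labeled 3 and $k$ leaves labeled 1. Obtain $P$ by joining the center of $p$ to a new vertex labeled 4, which has $k$ leaves labeled 2.

The images of $p$ have the overlap hypergraph of $\mathcal G$. There is one image of $P$ for each $g\in\mathcal F$, with vertex set $g\cup\varphi(g)\cup\{z_g,y_{\varphi(g)}\}$. Those indexed by $S$ are concurrent exactly when $S$ or $\varphi(S)$ is, and hence exactly when $S$ is. Therefore $f(\mathcal F)=f(D,P)\le f(D,p)=f(\mathcal G)$. $\square$

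In the other direction, measures can detect the absence of a separating map.

**Lemma 2**

(a) *If $\mathcal F\not\preceq\mathcal G$, then some normalized anti-monotonic OGSM is larger on $\mathcal F$ than on $\mathcal G$.*

(b) *There is a single normalized anti-monotonic OGSM $f^*$ such that $f^*(\mathcal G)<f^*(\mathcal F)$ whenever $\mathcal G\subseteq\mathcal F$ and $\mathcal F\not\preceq\mathcal G$.*

*Proof* For a family $\mathcal X$, define
$$f_{\mathcal X}(\mathcal F)=\begin{cases}MCP(\mathcal F)&\text{if }\mathcal X\preceq\mathcal F,\\ MIS(\mathcal F)&\text{otherwise.}\end{cases}$$
This is a normalized OGSM. Both $MIS$ and $MCP$ are non-decreasing along $\preceq$, and $MIS\le MCP$. Hence $f_{\mathcal X}$ is non-decreasing along $\preceq$. If $p\subseteq P$, choosing an image of $p$ inside each image of $P$ gives a separating map. So $f_{\mathcal X}$ is anti-monotonic.

If $MCP(\mathcal F)\le MIS(\mathcal G)$, we obtain a separating map by sending the parts of a minimum partition of $\mathcal F$ to distinct members of an independent subfamily of $\mathcal G$. Thus $\mathcal F\not\preceq\mathcal G$ implies
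$$f_{\mathcal F}(\mathcal F)=MCP(\mathcal F)>MIS(\mathcal G)=f_{\mathcal F}(\mathcal G),$$
which proves (a).

For (b), list all families up to isomorphism as $\mathcal X_1,\mathcal X_2,\dots$, and let $f^*=\sum_{i\ge1}2^{-i}f_{\mathcal X_i}$. The sum is at most $MCP$, and it is a normalized anti-monotonic OGSM. If $\mathcal G\subseteq\mathcal F$, no term is larger on $\mathcal G$ than on $\mathcal F$. If also $\mathcal F\not\preceq\mathcal G$, the term indexed by $\mathcal F$ is strictly smaller. $\square$

### 3.3 Sufficient subfamilies

**Definition 8** (*Equivalent, sufficient*) Two families are *equivalent* if every anti-monotonic OHSM takes the same value on both. A subfamily of $\mathcal F$ is *sufficient* if it is equivalent to $\mathcal F$.

**Definition 9** (*Number of necessary images*) $N(k,t)$ is the least $N$ such that $\mathrm{Img}(D,P)$ has a sufficient subfamily of at most $N$ images whenever $P$ has at most $k$ vertices and $\mathbf{s}(D,P)\le t$.

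## 4 Related work

Vanetik et al. (2006) and Calders et al. (2011) characterized the anti-monotonic OGSMs, and Wang et al. (2013) did the same for OHSMs. Meng and Tu (2017) later used hypergraphs of occurrences to relate overlap based measures to min-image based ones. The elimination theorems of Wang et al. (2013, Theorems 8 and 9) are the closest predecessors of this paper. They give no bound on the number of remaining images, and we know of no earlier proof that $N(k,t)$ is finite for $k\ge3$.

### 4.1 Elimination for one measure

For several particular measures, few images suffice. A maximum independent subfamily preserves $MIS$.

For $\mathbf{s}$, a basic optimal solution has at most as many nonzero entries as there are tight vertex constraints. The loads on the vertices sum to at most $k\mathbf{s}$, so $k\mathbf{s}$ images suffice (see Füredi 1981; Chung et al. 1988).

If $MSC=\tau$, a theorem of Bollobás (1965) gives a subfamily of at most $\binom{k+\tau-1}{k}$ images with the same $MSC$.

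Our elimination rule is modeled on the crown reductions for vertex cover and hitting set (Chor et al. 2004; Abu-Khzam 2010). The case $k=2$ rests on the decomposition of Nemhauser and Trotter (1975). Those reductions were designed for a single optimization problem, and their bounds are polynomial for fixed $k$.

### 4.2 Cores

A separating map is a homomorphism between the complements of two overlap graphs. A graph with no homomorphism to a proper subgraph is a *core* (Hell and Nešetřil 1992). The Kneser graph, in which the $k$-subsets of $[n]$ are adjacent when disjoint, is a core for $n\ge2k+1$ (see, e.g., Godsil et al. 2016). This gives a lower bound of order $t^k$ for $N(k,t)$.

Nešetřil and Ossona de Mendez (2006) proved that there are finitely many cores of bounded tree-depth. That theorem does not apply here, because our complement graphs can have arbitrarily large minimum degree even for $k=t=2$.

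The counting in our upper bound follows a pattern familiar from hydra games (Kirby and Paris 1982) and from length bounds for Dickson's lemma (Figueira et al. 2011).

## 5 The number of necessary images

We first present the elimination rule and settle the case $k=2$. We then prove the upper and lower bounds for larger patterns.

### 5.1 An elimination rule

**Theorem 2** *Let $\mathcal F$ be a family, $U$ a set of vertices, and $\mathcal K$ a set of nonempty subsets of $U$, called heads. Suppose that*

1. *every image contains a head, and*
2. *there are images $g_K$, $K\in\mathcal K$, such that $g_K\cap U=K$ and the sets $g_K\setminus U$ are pairwise disjoint.*

*Then $\mathcal G=\{g_K\mid K\in\mathcal K\}$ is sufficient.*

*Proof* For each image $g$, choose a head $K(g)\subseteq g$ and put $\varphi(g)=g_{K(g)}$. Suppose that the members of $\varphi(S)$ share a vertex $x$. If $x\in U$, then $x\in K(g)\subseteq g$ for every $g\in S$. If $x\notin U$, then $x$ lies in only one $g_K$, so every member of $S$ contains the nonempty set $K$.

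In both cases $S$ is concurrent, so $\varphi$ is faithful. The inclusion of $\mathcal G$ in $\mathcal F$ is also faithful, and Lemma 1 applies in both directions. $\square$

For example, let $P$ be an edge and $D$ the complete bipartite graph $K_{2,n}$, with $n\ge3$. The rule described in the introduction removes none of the $2n$ images. Theorem 2, with $U$ the side of size two, leaves two images.

**Theorem 3** $N(2,t)=t(2t-1)$.

*Proof* A one-vertex pattern with $\mathbf{s}\le t$ has at most $t$ images. For a two-vertex pattern, regard the images as the edges of a graph. By duality, $\mathbf{s}$ is the minimum weight of a fractional vertex cover of this graph. Some optimal cover $y$ has values in $\{0,\frac12,1\}$ (Nemhauser and Trotter 1975). Let $V_0,V_{1/2},V_1$ be its level sets.

Every $S\subseteq V_1$ has at least $|S|$ neighbors in $V_0$. Otherwise, setting $y=\frac12$ on $S$ and on these neighbors would give a lighter cover. By Hall's theorem, $V_1$ can be matched into $V_0$.

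Apply Theorem 2 with $U=V_1\cup V_{1/2}$. The heads are the singletons in $V_1$, represented by the matching edges, and the edges inside $V_{1/2}$, which represent themselves. The retained images are distinct pairs from a set of $2|V_1|+|V_{1/2}|=2\mathbf{s}\le 2t$ vertices. Hence there are at most $\binom{2t}{2}$ of them.

Conversely, the edges of the complete graph on $2t$ vertices have $\mathbf{s}=t$ and $MSC=2t-1$. Every proper subfamily has $MSC\le2t-2$. $\square$

### 5.2 The source of the growth

For larger patterns, we may start with the vertices of a small cover as heads. If Theorem 2 does not apply, some heads lack disjoint representatives. We then add the obstructing vertices to $U$ and replace each of these heads by its extensions within $U$. One head may produce $|U|$ new heads, each of which may enlarge $U$ again before the next old head is treated. This nested iteration produces the Ackermann hierarchy.

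The lower bound shows that the nesting cannot be avoided. For triangles, the construction runs in stages. In each stage, every ordinary vertex built so far forms a triangle with a new ordinary vertex and one of four new hub vertices. The number of ordinary vertices doubles, while the support grows by at most four. No triangle at a hub can stand in for another, because it meets an older image which the other avoids.

### 5.3 Upper bound

**Theorem 4** *Let $k\ge3$. Every $k$-family $\mathcal F$ with $MIS(\mathcal F)\le t$ has a sufficient subfamily of at most $A_{k-1}(9k^4t)$ images.*

*Proof* We maintain a vertex set $U$ and a set of heads. Each head is a nonempty subset of $U$ contained in some image, and each image contains a head. A head is *closed* if it is the whole vertex set of an image, and *open* otherwise. Open heads have at most $k-1$ vertices.

Initially, $U$ is the union of a maximal independent subfamily, and the heads are its singletons. Thus $|U|\le kt$.

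*Rounds.* For each open head $K$, let
$$L_K=\{g\setminus U\mid g\in\mathcal F,\ g\cap U=K\}.$$
The members of $L_K$ are nonempty and have at most $k-1$ elements, so Theorem 1 applies to these collections.

If disjoint representatives exist, we stop. Theorem 2 then applies, with each closed head represented by an image equal to it.

Otherwise there are a nonempty set $J$ of open heads and a set $W$, with $|W|\le2k|J|$, which meets every member of $L_K$ for every $K\in J$. Put $U'=U\cup W$. Every image $g$ containing a head $K\in J$ has a vertex in $U'\setminus K$. Indeed, either $g\cap U\ne K$, or $g\setminus U$ meets $W$.

We now *split* the heads in $J$, one at a time. Splitting $K$ replaces it by those sets $K\cup\{u\}$, $u\in U'\setminus K$, which are contained in some image. After each split, every image still contains a head. When all of $J$ has been split, the next round starts with $U'$ in place of $U$.

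*A counter.* Give an open head $K$ the *level* $k-1-|K|$. Splitting a head of level $i\ge1$ creates open heads of level $i-1$ only. Splitting a head of level 0 creates no open heads.

Let $\gamma=2k+1$. We use a counter $m$ which starts at $\gamma kt$ and is multiplied by $\gamma$ at each split of positive level. Write $o$ for the number of open heads. We claim that
$$|U|+2k\,o\le m \tag{3}$$
at the start of each round, and that $o\le m$ at all times.

Initially (3) holds. During a round, let $o'$ count the open heads other than those of $J$ still waiting to be split. Before the first split, $|U'|+2k\,o'\le m$, by (3) and $|W|\le2k|J|$. A split of level 0 preserves this inequality and does not increase $o$. A split of positive level creates at most $|U'|\le m$ open heads and multiplies $m$ by $2k+1$. It therefore preserves both this inequality and $o\le m$. At the end of the round $o'=o$, which proves the claim.

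*Termination.* Define
$$F_0(m)=\gamma m,\qquad F_i(m)=F_{i-1}^{(m+1)}(m).$$
Consider a run of consecutive splits, all of level at most $i$, which starts with counter value $m$. We show by induction on $i$ that the run is finite and ends with counter value at most $F_i(m)/\gamma$.

For $i=0$, the run has at most $m$ splits and leaves the counter unchanged. For $i\ge1$, no head of level $i$ is created during the run, so at most $m$ of its splits have level $i$. These cut it into at most $m+1$ runs of lower level. Each of those, together with the level-$i$ split following it, takes a counter value $m'$ to at most $F_{i-1}(m')$. The last run has no following split, which saves the factor $\gamma$. This completes the induction.

All levels are at most $k-2$, and every round except the last contains a split. So the procedure stops, with $|U|\le F_{k-2}(\gamma kt)$.

*Size.* Put $\lambda=k+2\ge5$. We show by induction that $F_i(m)\le A_{i+1}^{(\lambda)}(m)$. For $i=0$, this follows from $\gamma\le2^\lambda$. For $i\ge1$, we use $m\le A_i^{(m)}(1)$ and $2\lambda+1\le2^{\lambda-1}$ to obtain
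$$F_i(m)\le A_i^{(\lambda(m+1))}(m)\le A_i^{(\lambda(m+1)+m)}(1)\le A_{i+1}\big((2\lambda+1)m\big)\le A_{i+1}^{(\lambda)}(m).$$
The penultimate expression, with $i=k-2$, gives
$$|U|\le A_{k-1}\big((2k+5)(2k+1)kt\big)\le A_{k-1}(9k^3t).$$
We retain one image per head, and there are at most $|U|^k$ heads. The theorem follows from (1). $\square$

### 5.4 Lower bound

Fix $k\ge3$ and a number of stages $r\ge1$. Put
$$d=k-2,\qquad R=4d^2r,\qquad n_0=2kR,\qquad B=4d^2n_0.$$
We construct a family with $MSC\le R+3B$ from which no image can be removed.

#### 5.4.1 Construction

We first generate words $(a;v_1,\dots,v_j)$, where $a\in[r]$ is the *stage* and $0\le j\le d$. A word is *full* if $j=d$. A counter $n$ starts at $n_0$, and *visiting* a word $w$ means the following.

- If $w$ is full, increase $n$ by one and set $\mathrm{new}(w)=n$.
- Otherwise, record $b(w)=n$, and then visit the extensions $(w,1),\dots,(w,b(w))$ in order.

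Visit the words $(1),\dots,(r)$ in order, and let $M$ be the final value of the counter. From now on, only visited words are considered. The map $\mathrm{new}$ is a bijection from the full words to $\{n_0+1,\dots,M\}$.

Visiting a word which is not full at least doubles the counter. Hence, if $u$ is a proper prefix of a full word $w$,
$$n_0\le b(u)<\mathrm{new}(w)\qquad\text{and}\qquad b(u)\le M/2. \tag{4}$$

More precisely, visiting a word with $i\ge1$ missing letters takes the counter from $n$ to at least $A_i(n)$. This is clear for $i=1$, and the induction step is $A_i^{(n)}(n)\ge A_{i+1}(n)$. Therefore
$$M\ge A_d^{(r)}(n_0)\ge A_{k-1}(r). \tag{5}$$

*Vertices.* A *color* is a pair $(z,i)\in\mathbb Z_4\times[d]$. There is an *arc* from $(z,i)$ to $(z+1,i')$ for all $z,i,i'$. There are $4d^2$ arcs, and the reverse of an arc is never an arc. We create:

- a *hub* $h(a,c,c')$ for each stage $a$ and each arc $c\to c'$;
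- an *ordinary vertex* $(v,c,j)$ for each *number* $v\in[M]$, color $c$ and *slot* $j\in[d]$.

Ordinary vertices with $v\le n_0$ are *seeds*. There are $R$ hubs and $B$ seeds.

*Main sets.* For each full word $w=(a;v_1,\dots,v_d)$ and each arc $c\to c'$, with $c=(z,i)$, define
$$g(w,c,c')=\{h(a,c,c')\}\ \cup\ \{(v_j,c,j)\mid j\in[d]\}\ \cup\ \{(\mathrm{new}(w),c',i)\}.$$
The $d$ vertices of color $c$ form its *body*, and the vertex of color $c'$ is its *tip*. Every ordinary vertex which is not a seed is the tip of exactly one main set. Its number determines $w$, its color determines $c'$ and $z$, and its slot determines $i$.

A main set is *diagonal* if its word is $(a;v,\dots,v)$ with $v\le n_0$. All these words are visited. Each hub thus lies in $n_0$ diagonal sets, and any two of them share only the hub.

*Pentagon sets.* For each seed, take a 5-cycle through that seed and four new vertices. Enlarge each edge of the cycle with $d$ new padding vertices of its own. The five resulting sets form the *pentagon* of the seed. Two of them are disjoint and avoid the seed. We call these the *standard pair*. They meet no set outside their pentagon.

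Let $\mathcal F$ consist of all main sets and pentagon sets. Each has $k$ vertices. The hubs, together with three vertices from each 5-cycle, meet every set. By (2),
$$\mathbf{s}(\mathcal F)\le MSC(\mathcal F)\le R+3B=4d^2r(1+24kd^2)\le100k^5r. \tag{6}$$

Let $D$ be the unlabeled graph in which two vertices are adjacent if some member of $\mathcal F$ contains both.

**Lemma 3** *The $k$-cliques of $D$ are exactly the members of $\mathcal F$.*

*Proof* Every member of $\mathcal F$ is a $k$-clique. Conversely, let $Q$ be a $k$-clique.

Suppose that $Q$ contains a pentagon vertex other than a seed. Then $Q$ lies within that pentagon. A 5-cycle has no triangle, so $Q$ contains a padding vertex. It therefore equals the unique set containing that vertex.

Otherwise $Q$ consists of hubs and ordinary vertices, and its edges come from main sets. It has at most one hub. Adjacent vertices of the same color have different slots, so $Q$ has at most $d$ vertices of each color. Since $|Q|=d+2$, at least two colors occur. Any two of its colors are joined by an arc, and arcs change the parity of $z$. So exactly two colors occur, say $c\to c'$ with $c=(z,i)$.

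An edge between these colors joins a body vertex of color $c$ to a tip of color $c'$ and slot $i$. Hence $Q$ has only one vertex $x$ of color $c'$. It must then have $d$ vertices of color $c$ and one hub.

Let $g$ be the main set with tip $x$. The neighbors of $x$ of color $c$ are exactly the body of $g$. The hub of $Q$ is adjacent to both colors, so it has the form $h(a,c,c')$. Its neighbors of color $c'$ are tips of its own sets, so it is the hub of $g$. Thus $Q=g$. $\square$

#### 5.4.2 Rigidity

For use in Sect. 6.1, we treat certain subfamilies along with $\mathcal F$ itself.

**Definition 10** (*Admissible*) A subfamily of $\mathcal F$ is *admissible* if it contains all pentagon sets, all diagonal sets, and all main sets $g(w,c,c')$ with $\mathrm{new}(w)\le M/2$.

**Lemma 4** *Let $\mathcal G$ be admissible and $\varphi:\mathcal G\to\mathcal F$ separating. Then $\varphi$ permutes the pentagon sets. Moreover, there is a permutation $\pi$ of the hubs such that $\varphi$ sends sets with hub $h$ to sets with hub $\pi(h)$.*

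*Proof* Divide $\mathcal F$ into *classes*. The sets through one hub form a class of capacity 1, and each pentagon is a class of capacity 2. An independent subfamily cannot exceed the capacity of any class. The total capacity is $\nu=R+2B$.

We need the following observation. Given a set $Z$ of at most $2k$ vertices, we can choose pairwise disjoint diagonal sets avoiding $Z$, one for each hub outside $Z$. To see this, choose them successively. At each step at most $2k+k(R-1)<n_0$ vertices are forbidden. None of them is the current hub, so each excludes at most one of that hub's $n_0$ diagonal sets.

Call $g,g'\in\mathcal G$ *exchangeable* if there is an independent $\mathcal I\subseteq\mathcal G$ of size $\nu-1$ whose members avoid $g\cup g'$. In that case $\varphi(\mathcal I)$ is independent of size $\nu-1$, so it leaves exactly one class below capacity. Each of $\varphi(g)$ and $\varphi(g')$ extends it to an independent subfamily of size $\nu$. Both therefore lie in that class.

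Two sets $g,g'$ with the same hub are exchangeable: apply the observation to $Z=g\cup g'$ and add all standard pairs.

Two distinct intersecting sets of one pentagon are also exchangeable. Take the set of that pentagon disjoint from both, the standard pairs of the other pentagons, and the diagonal sets given by the observation when $Z$ consists of the seed.

It follows that $\varphi$ sends each class of $\mathcal G$ into a single class of $\mathcal F$. The observation with $Z=\emptyset$, together with the standard pairs, gives an independent subfamily of $\mathcal G$ of size $\nu$. Its image meets every class. So the induced map on classes is onto, and hence a permutation.

A pentagon contains two disjoint sets, so it cannot be sent into a hub class. Thus the pentagons are permuted, and so are the hubs. Finally, the disjointness graph of a pentagon is a 5-cycle. A homomorphism between two 5-cycles is bijective, since deleting a vertex from a 5-cycle leaves a bipartite graph. $\square$

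**Lemma 5** *Let $\mathcal G$ be admissible.*

(a) *If a separating map $\varphi:\mathcal G\to\mathcal F$ fixes every pentagon set and preserves the hub of every main set, then $\varphi(g)=g$ for all $g\in\mathcal G$.*

(b) *Every separating map $\mathcal G\to\mathcal G$ has a positive power equal to the identity. In particular, it is bijective.*

*Proof* For (a), we show that $g=g(w,c,c')\in\mathcal G$ is fixed, by induction on $\mathrm{new}(w)$. Since the hub is preserved, $\varphi(g)=g(w',c,c')$ for a word $w'$ of the same stage.

Suppose that $w'\ne w$. Let $j$ be the first position where their letters $v_j$ and $v'_j$ differ, and let $u$ be their common prefix before that position. The vertex
$$x=(v'_j,c,j)$$
lies in $\varphi(g)$ but not in $g$. Since $v'_j\le b(u)$, (4) gives $v'_j<\mathrm{new}(w)$ and $v'_j\le M/2$.

We find a fixed set $g_x\in\mathcal G$ which contains $x$ and is disjoint from $g$.

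- If $x$ is a seed, take a pentagon set containing $x$. Its other vertices lie in no main set.
- Otherwise take the main set $g_x=g(w'',c'',c)$ with tip $x$. As $\mathrm{new}(w'')=v'_j$, it belongs to $\mathcal G$ and is fixed by induction. The colors $c''\to c\to c'$ are distinct, because their first coordinates are consecutive in $\mathbb Z_4$. So neither the hub nor the body of $g_x$ meets $g$, and its tip $x$ is not in $g$.

Since $\varphi$ is separating, $\varphi(g)$ is disjoint from $\varphi(g_x)=g_x$. But both contain $x$. This contradiction proves (a).

For (b), Lemma 4 shows that some positive power of the map satisfies the assumptions of (a). $\square$

**Theorem 5** *There is a normalized anti-monotonic OGSM $f^*$ with the following property. Let $k\ge3$ and $r\ge1$, and let $P$ be the unlabeled complete graph on $k$ vertices. Then there is an unlabeled graph $D$ such that*
$$\mathbf{s}(D,P)\le100k^5r,\qquad|\mathrm{Img}(D,P)|\ge A_{k-1}(r),$$
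*and $f^*(\mathcal G)<f^*(D,P)$ for every proper subfamily $\mathcal G$ of $\mathrm{Img}(D,P)$.*

*Proof* Take $f^*$ from Lemma 2 and $D$ as constructed above. By Lemma 3, $\mathrm{Img}(D,P)=\mathcal F$, and (6) bounds the support. Since $M\ge2n_0$, there are $4d^2(M-n_0)\ge M$ main sets, so (5) bounds the number of images.

By Lemma 5(b), $\mathcal F$ has no separating map into a proper subfamily. Lemma 2(b) completes the proof. $\square$

### 5.5 Bounding theorem

**Theorem 6** *For $k\ge3$ and $t\ge100k^5$,*
$$A_{k-1}\big(\lfloor t/(100k^5)\rfloor\big)\le N(k,t)\le A_{k-1}(9k^4t).$$

*Proof* The upper bound is Theorem 4, since $MIS\le\mathbf{s}$. The lower bound is Theorem 5, since every OGSM is an OHSM. $\square$

In particular, $N(k,100k^6)\ge A_{k-1}(k)$. So $N$ has no primitive recursive upper bound as a function of both arguments.

## 6 Consequences and discussion

This section extends the lower bound to arbitrary summaries and derives some consequences of the upper bound.

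### 6.1 Other summaries

One might hope to do better by storing weighted images, a different hypergraph, or some other data structure. Let $T(k,t)$ be the number of equivalence classes among the families $\mathrm{Img}(D,P)$ with $|V(P)|\le k$ and $\mathbf{s}(D,P)\le t$. A summary determines all anti-monotonic OHSMs exactly when it determines the equivalence class. The best fixed-length summary therefore has $\lceil\log_2T(k,t)\rceil$ bits.

**Theorem 7** *For every $k\ge3$ and all $t$ sufficiently large in terms of $k$,*
$$\tfrac14A_{k-1}\big(\lfloor t/(100k^5)\rfloor\big)\le\log_2T(k,t)\le A_{k-1}(36k^4t).$$

*Proof* Put $N=A_{k-1}(9k^4t)$. By Theorem 4, each class is represented by a $k$-family of at most $N$ images. Up to isomorphism there are at most $(kN+1)^{kN}$ such families. Hence $\log_2T(k,t)\le(kN)^2\le N^4$, and (1) gives the upper bound.

For the lower bound, use Sect. 5.4 with $r=\lfloor t/(100k^5)\rfloor$. At least $M/2$ full words have $\mathrm{new}(w)>M/2$, and at most $rn_0$ words are diagonal. So there are at least $2^{M/2-rn_0}$ admissible families.

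By (4), a tip with number greater than $M/2$ lies in no body, and hence in only one member of $\mathcal F$. Deleting from $D$ the tips of the omitted sets therefore realizes any admissible family as the set of $k$-cliques of a graph. Its $\mathbf{s}$ support is at most $t$ by (6).

Fix an admissible $\mathcal G$, and let $\mathcal G'$ be an equivalent admissible family. By Lemma 2(a), there are separating maps $\varphi:\mathcal G\to\mathcal G'$ and $\psi:\mathcal G'\to\mathcal G$. By Lemma 5(b), both compositions have finite order. Thus $\varphi$ is bijective. Its inverse has the form $(\psi\varphi)^{q-1}\psi$, so it is separating.

By Lemma 4, $\varphi$ induces a permutation of the $5B$ pentagon sets and the $R$ hubs. Suppose that two such maps $\varphi_1:\mathcal G\to\mathcal G_1$ and $\varphi_2:\mathcal G\to\mathcal G_2$ induce the same permutation. Then $\varphi_2\varphi_1^{-1}$ is the identity by Lemma 5(a), so $\mathcal G_1=\mathcal G_2$.

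Each equivalence class thus contains at most $(5B+R)!$ admissible families, and
$$\log_2T(k,t)\ge M/2-rn_0-\log_2\big((5B+R)!\big).$$
For fixed $k$, the subtracted terms are $O(r^2)$, whereas $M\ge A_{k-1}(r)\ge2^r$. For large $r$ the right-hand side is at least $M/4$. $\square$

### 6.2 Values of a support measure

**Corollary 1** *Fix $k$ and $t$. On patterns with at most $k$ vertices, a normalized anti-monotonic OHSM takes only finitely many values in $[0,t]$.*

*Proof* We may assume $k\ge3$. If $f(D,P)\le t$, then $MIS(D,P)\le t$ by (2). By Theorem 4, $f(D,P)$ is the value of $f$ on one of finitely many families. $\square$

For $\mathbf{s}$, this was known (Chung et al. 1988). The corollary covers the whole class, including the Lovász and Schrijver measures.

**Corollary 2** *Fix $k$, a threshold $t$ and a normalized anti-monotonic OHSM $f$. Given the list of images of a pattern with at most $k$ vertices, one can decide whether $f\ge t$ in time linear in the number of images.*

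*Proof* Again assume $k\ge3$. Build a maximal independent subfamily greedily. If it reaches size $t$, then $f\ge t$ by (2). Otherwise run the procedure of Theorem 4, replacing Theorem 1 by one greedy pass which picks disjoint representatives for the open heads.

If an open head $K$ receives no representative, the union $W$ of the chosen ones meets every member of $L_K$. Add $W$ to $U$ and split $K$. This multiplies $|U|+o$ by at most $\gamma=2k+1$.

Let the counter be multiplied by $\gamma$ at every split. The termination argument, now with $F_0(m)=\gamma^{m+1}m$, bounds the counter in terms of $k$ and $t$. It therefore also bounds $|U|$ and the number of passes. The result is a sufficient subfamily of bounded size, and the answer is read from a finite table depending on $f$, $k$ and $t$. $\square$

The constants are far too large for practical use.

### 6.3 Trees and Kneser graphs

The lower bound does not require dense patterns. As the proof of Lemma 1 shows, every $k$-family has the overlap hypergraph of a labeled star with $k$ leaves in some database graph. So Theorem 5 also holds for these stars, in labeled database graphs.

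The results can also be read without support measures. The map in Theorem 2 is separating, and Lemma 5(b) says that the disjointness graph of our family is a core. Hence, for fixed $k\ge3$, the induced subgraphs of Kneser graphs on $k$-sets with clique number at most $t$ have finitely many cores up to isomorphism. The largest has $A_{k-1}(\Theta(t))$ vertices.

## 7 Conclusions

We have asked how many images must be kept to preserve all anti-monotonic overlap based support measures exactly. The number is bounded by a function of the pattern size and the support. In the worst case it is quadratic in the support for two vertices, exponential for three, and one Ackermann level higher for each further vertex. Measure-independent elimination can thus remove all dependence on the size of the network. However, already for triangles, no such method can guarantee a summary of size polynomial in the support.

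Two questions remain open. First, the measure $f^*$ was built for the lower bound, and we do not know whether the Lovász or Schrijver measure alone can require superpolynomially many images for fixed $k$. Second, our bounds treat all patterns of a given size together. Cliques reach the highest possible level, and labeled stars are at most one level lower. It would be useful to determine the level for each pattern, starting with paths.
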